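\documentclass[11pt]{amsart}
\usepackage[hmargin=1.0in,height=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wV}{\widetilde{V}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\oV}{\overline{V}}
\newcommand{\wG}{\widetilde{G}}
\newcommand{\oG}{\overline{G}}
\allowdisplaybreaks[1]

\title[The value of waiting under habit formation]{The Value of Waiting in Optimal Entry under Habit Formation: A Sharp Two-Thirds Bound for Risk Aversion below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much an investor can gain by waiting in the two-stage entry and consumption model of Yang and Yu, for power utility with exponent $0<p<1$. Suppose that the habit parameters are constant, the initial habit is zero and the horizon is shorter than the Kim--Omberg explosion time. Measured as a multiple of wealth, the gain from optimal waiting is then at most $K_p$ times the $2/3$ power of the gain from free full information, where $K_p$ depends on $p$ alone. The exponent is attained near the explosion time when the noises are uncorrelated. With time-dependent habit parameters, in contrast, waiting can capture almost all of an arbitrarily large value of information. At the explosion time, for uncorrelated noises and one particular initial drift, immediate entry always has finite value, the two-stage value is finite exactly when $p<3/5$, and the full information value is finite exactly when $p<1/2$.
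\end{abstract}

\maketitle

\section{Introduction}

In the model of Yang and Yu \cite{YY}, an investor first pays to observe the Ornstein--Uhlenbeck drift of a stock while she stays out of the market. At a stopping time she gives up these observations and begins to invest and consume, with an addictive habit and with prices as her only new information. For power utility with exponent $p<0$, the value of this composite problem is characterized in \cite{YY} by a variational inequality, and \cite[Remark 2.1]{YY} indicates an extension to $0<p<1$ under further conditions on the parameters. We ask how much the option to wait can be worth, and where that extension ends. For $p<0$ the value is identically zero and the investor never enters, see Remark \ref{rem:neg}. We therefore take $0<p<1$.

The natural yardstick is the value of full information. Kim and Omberg \cite{KO} solved the terminal wealth problem with an observed drift and found that its value may explode at a finite horizon $T^*$; see \cite{LY} for behavior at that horizon and \cite{GKW} for sufficient conditions for finiteness under partial observations. The loss from not observing the drift was computed by Brendle \cite{Br} and by Colaneri, Herzel and Nicolosi \cite{CHN}. More recently, Jaimungal and Shi \cite{JS} found the best time to subscribe to a signal under exponential utility, and Sonntag \cite{So} decomposed the power utility fee for information into a flow that is additive over access schedules. Other forms of costly acquisition are treated in \cite{KMZ,LWX}. The investors in these works trade while they learn. In \cite{YY}, learning also costs the returns that are missed, and this cost depends on the drift being observed. We know of no earlier estimate of the share of the value of information that survives it.

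Habit formation enters through the reduction of Schroder and Skiadas \cite{SS}, which turns a linear habit into a weight on consumption dates. The second-stage problem with this weight was solved by Yu \cite{Yu}, under additional parameter restrictions when $0<p<1$. Information now has a second use, because it tells the investor when to consume. We will see that the size of this effect depends on whether the habit parameters vary in time.

Let $\wG$ and $\oG$ be the multiples of wealth that are equivalent to the option to wait and to free full information. For $T<T^*$, constant habit parameters and zero initial habit, we prove that
\begin{equation}\label{intro}
\wG\le K_p\,\oG^{\,2/3},
\end{equation}
where $K_p$ does not depend on the market, the horizon, the habit parameters or the information cost. Thus every entry rule loses at least one third of the logarithmic value of information, up to an additive constant. The exponent $2/3$ is attained in every market with uncorrelated noises and $T^*<\infty$, and in all other markets $\wG$ grows at most like a power of $\log\oG$. General habits contribute an explicit factor to \eqref{intro}. We show that such a factor is needed: with time-dependent habit parameters, $\wG$ and $\oG$ can be arbitrarily large and almost equal. Finally, for uncorrelated noises, $T=T^*$ and a critical initial drift, the interior problem is finite at every reachable state, but the composite problem is finite only for $p<3/5$.

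The exponent has a simple origin. For uncorrelated noises and $T=T^*-\varepsilon$, the value is carried by paths on which the drift moves linearly with an unknown slope of order at least $\varepsilon^{-1/2}$. Observing until time $t\ge\varepsilon$ is worth a factor $(t/\varepsilon)^{1/2}$, while the missed logarithmic growth is of order at least $t^3/\varepsilon$. The investor can afford $t\approx\varepsilon^{1/3}$, which yields $\varepsilon^{-1/3}$ out of a possible $\varepsilon^{-1/2}$. The main work is to turn this balance into a bound that holds for all stopping times, all consumption dates and all markets at once.

Section \ref{sec2} describes the model and states the results. Section \ref{sec3} treats the interior problem and the full information benchmark. Section \ref{sec4} proves the upper bound, and Section \ref{sec5} constructs the examples. The appendices contain the explicit coefficients and the verification arguments.

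\section{The Model and Main Results}\label{sec2}

\subsection{Market and preferences}
The bond price is constant, and
\[
dS_t=\mu_tS_t\,dt+\sigma_SS_t\,dW_t,\qquad d\mu_t=-\lambda(\mu_t-\bar\mu)\,dt+\sigma_\mu\,dB_t .
\]
Here $\lambda,\bar\mu\ge0$, $\sigma_S,\sigma_\mu>0$ and $\mu_0\in\mathbb R$. The Brownian motions $W,B$ have correlation $\rho\in[-1,1]$ and generate the filtration $\mathbb F=(\mathcal F_t)$. An investor who enters at time $t\le T$ has wealth $X_t=x_0-\kappa t$ and habit $Z_t=z_0\geq0$, where $\kappa\ge0$ is the information cost rate. Afterwards
\[
dX_s=\pi_s\,dS_s/S_s-c_s\,ds,\qquad dZ_s=(\delta(s)c_s-\alpha(s)Z_s)\,ds,
\]
with continuous deterministic $\alpha,\delta\ge0$. A progressively measurable pair $(\pi,c)$ is admissible if $\int_t^T(\pi_s^2+c_s)ds<\infty$, $c\ge Z$ and $X\ge0$. Set
\[
m(t)=\int_t^Te^{\int_t^s(\delta-\alpha)}ds,\qquad \chi(t)=1+\delta(t)m(t),\qquad y(t)=x_0-\kappa t-z_0m(t).
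\]
Thus $y(t)$ is the wealth left at entry after subsistence consumption has been funded. We keep the standing assumption of \cite{YY}.

\begin{Assumption}\label{ass}
$y(t)>0$ for all $t\in[0,T]$.
\end{Assumption}

Replacing $t$ by $t\sigma_\mu/\sigma_S$ and $\mu$ by $\mu/\sqrt{\sigma_S\sigma_\mu}$, and rescaling $\pi$ and all rates accordingly, multiplies all value functions below by one constant and preserves $\chi$ and $y$. From now on we therefore take $\sigma_S=\sigma_\mu=1$.

\subsection{The value of waiting}
Let $\hV(t,\eta)$ be the supremum of $\E\int_t^T\frac1p(c_s-Z_s)^pds$, given entry at $t$ with $\mu_t=\eta$, over admissible pairs adapted to $(S_s/S_t)_{s\ge t}$. The values of immediate entry and of the composite problem are
\[
\hV_0=\hV(0,\mu_0),\qquad \wV_0=\sup_{\tau\le T}\E\,\hV(\tau,\mu_\tau),
\]
where $\tau$ is an $\mathbb F$-stopping time. Let $\oV_0$ be the value for an investor who enters at time $0$ and may use $\mathbb F$-adapted strategies at no charge.

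\begin{remark}\label{rem:neg}
If $p<0$, then $\hV(t,\eta)<0=\hV(T,\eta)$ for $t<T$, by the explicit formula in \cite[Theorem 3.1]{YY}. Hence the solution of the variational inequality in \cite[Theorem 2.1]{YY} is the zero function, and $\tau=T$ is the only optimal entry time.
\end{remark}

In the rest of the paper $0<p<1$. We write
\[
k=\frac p{1-p},\qquad q=\frac1{1-p},\qquad \lambda_1=\lambda-k\rho,\qquad \Delta=\lambda^2-2k\rho\lambda-k .
\]
The explosion time of \cite{KO} is $T^*=\infty$ if $\Delta\ge0$, and
\[
T^*=\frac1\omega\Big(\frac\pi2+\arctan\frac{\lambda_1}\omega\Big)\qquad\text{if }\Delta=-\omega^2<0,\ \omega>0 .
\]
We will see that all three values are finite for $T<T^*$, and that $\hV_0=\infty$ for $T>T^*$. Since $\hV_0$ is proportional to $y(0)^p$, the numbers
\[
\wG=(\wV_0/\hV_0)^{1/p}\ge1,\qquad \oG=(\oV_0/\hV_0)^{1/p}\ge1
\]
are the factors by which $y(0)$ must be multiplied to match the option to wait and full information, respectively. Define also
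\begin{equation}\label{H}
H=\max_{t\le T}\frac{y(t)}{y(0)}\cdot\max_{u\le s\le T}\frac{\chi(s)}{\chi(u)} .
\end{equation}
This number involves no market parameter. If $\alpha,\delta$ are constant, the second factor is $1$. If in addition $z_0=0$, then $H=1$.

\begin{theorem}\label{T1}
For each $p\in(0,1)$ there is a constant $K_p$, depending only on $p$, such that under Assumption \ref{ass} and for $T<T^*$,
\begin{equation}\label{main}
\wG\le K_p\,H\,\oG^{\,2/3}.
\end{equation}
Put $\rho_*=1$ if $T^*=\infty$ and $\rho_*=|\rho|$ otherwise. If $\rho_*>0$, then also
\begin{equation}\label{mainlog}
\wG\le K_p\,H\,\rho_*^{-1/p}(1+\log\oG)^{2/p}.
\end{equation}
\end{theorem}

We do not optimize $K_p$ or the exponents in \eqref{mainlog}. The markets not covered by \eqref{mainlog} are those with $\rho=0$ and $\lambda<\sqrt k$. For them we put
\[
\eta^*=-\frac{\lambda\bar\mu}{\sqrt k-\lambda}.
\]
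The next result shows that the exponent $2/3$ is sharp in each of these markets.

\begin{theorem}\label{T2}
Fix $p\in(0,1)$ and a market with $\rho=0$ and $\lambda<\sqrt k$, and let $T=T^*-\varepsilon$. The following hold as $\varepsilon\downarrow0$, where $\asymp$ means that the ratio stays between two positive constants.
\begin{itemize}
\item[(i)] Fix $x_0>\kappa T^*$, and let $z_0=0$, $\alpha=0$, $\delta=1/\varepsilon$ and $\mu_0=\eta^*$. Then $H=1$, $\oG\asymp\varepsilon^{-1/2}$ and $\wG\asymp\oG^{\,2/3}$.
\item[(ii)] Fix $x_0,z_0,\kappa,\alpha,\delta$ that satisfy Assumption \ref{ass} for the horizon $T^*$. Let $\mu_0=\eta^*+d_0\varepsilon^\theta$ with fixed $d_0\ne0$ and $0\le\theta<1/2$. Then $\oG\asymp\varepsilon^{-1/2}$ and $\wG\asymp\oG^{\,(1+2\theta)/3}$.
\end{itemize}
\end{theorem}

By (ii), the exponent in \eqref{main} cannot be lowered even in the absence of habits. The case $\theta=0$ gives $\wG\asymp\oG^{\,1/3}$ for each fixed $\mu_0\neq\eta^*$. At the explosion time itself, the three problems separate.

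\begin{theorem}\label{T3}
Let $0<p<1$, $\rho=0$, $\lambda<\sqrt k$, $T=T^*$ and $\mu_0=\eta^*$, and let Assumption \ref{ass} hold. Then $\hV_0<\infty$, and $\hV(t,\eta)<\infty$ for all $t>0$ and $\eta\in\mathbb R$. Moreover,
\[
\wV_0<\infty\iff p<3/5,\qquad\qquad \oV_0<\infty\iff p<1/2 .
\]
For $p=3/5$, deterministic entry times give $\sup_{t\le T}\E\,\hV(t,\mu_t)<\infty$, although $\wV_0=\infty$.
\end{theorem}

The last result shows that without the factor $H$, no exponent below $1$ is possible in \eqref{main}, even when there is no explosion and no initial habit.

\begin{theorem}\label{T4}
Let $0<p<1$, $\rho=0$ and $\lambda\ge\sqrt k$, so that $T^*=\infty$. Let $\mu_0=z_0=0$, $x_0>0$ and $\kappa\ge0$. For each integer $n\ge2$ and each $\varepsilon>0$, there are $T$, $\bar\mu$ and continuous $\alpha=\delta\ge0$ such that Assumption \ref{ass} holds and
\[
\wG\ge n-\varepsilon,\qquad \oG\le n+\varepsilon .
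\]
\end{theorem}

\section{The Interior Problem and the Full Information Benchmark}\label{sec3}

In this section and the next, the constants implied by $\lesssim$ and $\asymp$, as well as the constants $c>0$, depend only on $p$. We put $\beta=\lambda\bar\mu$, $\gamma=1+k\rho^2\in[1,q]$ and $\mathcal L=(\beta-\lambda\eta)\partial_\eta+\frac12\partial_\eta^2$. The stochastic exponentials used below have Gaussian integrands with bounded mean and variance. They are true martingales by Novikov's criterion on short subintervals \cite[Corollary 3.5.14]{KS}.

\subsection{The coefficients}
Let $a,b,l,\Sigma,v,g$ vanish at $0$ and solve
\begin{align*}
a'&=a^2-2\lambda a+k(1+\rho a)^2, & b'&=Ab+\beta a, & 2l'&=2\beta b+\gamma b^2+a,\\
\Sigma'&=1-2\lambda\Sigma-(\Sigma+\rho)^2, & v'&=1-2\lambda v, & 2g'&=(1-\rho^2)a+\Sigma,
\end{align*}
where $A=\gamma a-\lambda_1$. Here $v(t)$ is the variance of $\mu_t$, and $\Sigma(u)$ is the filter variance at time $u$ after entry. Set
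\[
\phi(u,\eta)=\tfrac12a(u)\eta^2+b(u)\eta+l(u),\qquad \ell=\gamma a-k\Sigma .
\]
Let $R''=1+\Delta R$ with $R(0)=R'(0)=0$, and put $U=R'+\lambda_1R$ and $D=U'$. The following facts are proved in Appendix \ref{appA}, with the convention $1/\infty=0$.

\begin{lemma}\label{L:coef}
All these functions exist on $[0,T^*)$, where $D>0$ and the following hold.
\begin{itemize}
\item[(i)] $A=-D'/D$, $a'=k/D^2$, $b=k\beta R/D$ and $(R/D)'=U/D^2$. The function $\zeta(u,\eta)=(\eta+\beta U(u))/D(u)$ satisfies $\zeta_u=A\zeta+\beta$ and $2\phi_u=k\zeta^2+a$.
\item[(ii)] $T^*\ge1/q$, and
\[
A(u)\le\frac1{T^*-u},\qquad 0<A'(u)\le\frac3{\min(u,T^*-u)^2},\qquad \gamma a(u)\ge\frac1{T^*-u}-\frac1{T^*}.
\]
\item[(iii)] $0\le\Sigma\le\min(2,v)$ and $\ell\ge0$.
\end{itemize}
\end{lemma}

The reward from entering at time $t$ for a remaining horizon $u$ grows like $e^{a(u)\mu_t^2/2}$. It is integrable when $a(u)v(t)<1$. The next lemma bounds the margin in this inequality uniformly over all markets.

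\begin{lemma}\label{L:gap}
If $t,u\ge0$ and $t+u<T^*$, then $1-a(u)v(t)\gtrsim\min\{1,\rho^2+(T^*-u)^2\}$.
\end{lemma}

\begin{proof}
Suppose first that $T^*=\infty$. Then $\lambda,\lambda_1>0$ and $v\le1/(2\lambda)$. Also $a\le a_\infty$, the smaller root of $\gamma x^2-2\lambda_1x+k$, and $0<a_\infty\le\sqrt{k/\gamma}$. The claim follows from
\[
\frac{2\lambda}{a_\infty}=1+k\Big(\frac1{a_\infty}+\rho\Big)^2\ge1+\big(\sqrt\gamma-\sqrt{\gamma-1}\big)^2\ge1+\frac1{4q}.
\]

Now let $T^*<\infty$ and $t>0$. For $x\in[0,t]$ put $\mathsf a(x)=a(t+u-x)$, $\xi(x)=e^{\lambda x}$ and $z=\xi v$. Since $z'=\xi-\lambda z$,
\[
(\mathsf az^2)'=\xi^2-(\xi-\mathsf az)^2-k(z+\rho\mathsf az)^2\le\xi^2-p(z+\rho\xi)^2 .
\]
The inequality follows from Cauchy--Schwarz and $\rho^2+1/k\le1/p$. We integrate and use $\int_0^t\xi^2=e^{2\lambda t}v(t)$ to get
\begin{equation}\label{avg}
1-a(u)v(t)\ge p\,\frac{\int_0^te^{2\lambda x}(v(x)+\rho)^2dx}{\int_0^te^{2\lambda x}dx}.
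\end{equation}
The left side decreases in $t$, so on the right we may replace $t$ by $r=T^*-u$.

The condition $\Delta<0$ gives $\lambda\le2k+1$ and $1+2\rho\lambda>\lambda^2/k$. If $\lambda\le1/4$, then $v(x)+\rho\ge1-2e^{-x/2}$. If $\lambda>1/4$, then
\[
v(x)+\rho=\frac{1+2\rho\lambda-e^{-2\lambda x}}{2\lambda}\ge\frac1{8k}-2e^{-x/2}.
\]
Hence $v(x)+\rho\gtrsim1$ for $x\ge r_0$, where $r_0$ depends only on $p$. If $r\ge2r_0$, the average in \eqref{avg} is $\gtrsim1$, because $[r/2,r]$ carries at least half of the weight. If $r<2r_0$, then $v'=e^{-2\lambda x}\asymp1$ on $[0,r]$, and the average is comparable to $v(r)^{-1}\int_0^{v(r)}(x+\rho)^2dx\asymp\rho^2+r^2$.
\end{proof}

\subsection{The value functions}
For $0\le t\le s<T^*$ define
\[
f_s(t,\eta)=e^{\phi(s-t,\eta)},\qquad h_s(t,\eta)=e^{-pg(s-t)}f_s(t,\eta),
\]
and let both be $0$ for $t>s$. These are the terminal wealth values for the horizon $s$ under full information \cite{KO} and under partial observations \cite{Br}. The equations for $a,b,l$ say that
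\begin{equation}\label{pde}
(\partial_t+\mathcal L)f_s=-\frac k2\big(\eta+\rho\,\partial_\eta\log f_s\big)^2f_s,\qquad f_s(s,\cdot)=1 .
\end{equation}
Write $F(s)=f_s(0,\mu_0)$ and $P(s)=h_s(0,\mu_0)=e^{-pg(s)}F(s)$. The habit determines the weight $w=\chi^{-k}$ and the measure $\nu(ds)=w(s)ds$. We denote the norm of $L^q(I,\nu)$ by $\|\cdot\|_I$ and omit $I$ when $I=[0,T]$.

\begin{proposition}\label{P:val}
If $T\le T^*$, then
\begin{equation}\label{hatV}
\hV(t,\eta)=\frac{y(t)^p}p\,\|h_\cdot(t,\eta)\| .
\end{equation}
Moreover, for each finite or countable partition of $[0,T)$ into intervals $J$ with right endpoints $s_J<T^*$,
\begin{equation}\label{barV}
\|F\|\le\frac{p\,\oV_0}{y(0)^p}\le\sum_J\nu(J)^{1/q}F(s_J).
\end{equation}
If $T>T^*$, then $\hV_0=\infty$.
\end{proposition}

Formula \eqref{hatV} is the one in \cite{Yu,YY}. We need it without the parameter restrictions imposed there, so Appendix \ref{appB} gives a proof.

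By Lemma \ref{L:coef}, $\partial_u(\phi-pg)=\frac k2\zeta^2+\frac1{2q}\ell\ge0$. Hence $h_s(t,\eta)$ is nondecreasing in $s$. For $s<T$, and for any partition of an interval $I$ into intervals $J$, it follows that
\begin{equation}\label{mono}
\|h_\cdot\|\ge\nu([s,T])^{1/q}h_s,\qquad
\|h_\cdot\|_I\le\Big(\sum_J\nu(J)h_{s_J}^q\Big)^{1/q}\le\sum_J\nu(J)^{1/q}h_{s_J}.
\end{equation}

\section{The Upper Bound for the Exterior Problem}\label{sec4}

\subsection{One consumption date}
For $t\le s<T^*$ let
\[
\Gamma_s(t)=g(s)-g(s-t),\qquad \varrho_s(t)=\E\,h_s(t,\mu_t)/P(s).
\]
By \eqref{pde}, $(\partial_t+\mathcal L)h_s\le p\,\Gamma_s'h_s$. Apply It\^o's formula from $t_0$ to $(\tau\vee t_0)\wedge s$, localize and use Fatou's lemma. For every stopping time $\tau$ and $t_0\in[0,s]$, this gives
\begin{equation}\label{ito}
\E[h_s(\tau,\mu_\tau);\,\tau\ge t_0]\le P(s)\Big(\varrho_s(t_0)+p\int_{t_0}^s\varrho_s\,d\Gamma_s\Big).
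\end{equation}

\begin{proposition}\label{P:one}
For every $s<T^*$ and every stopping time $\tau$,
\begin{equation}\label{one1}
\E\,h_s(\tau,\mu_\tau)\lesssim e^{\frac23pg(s)}P(s).
\end{equation}
If $\rho_*>0$ and $0\le t_0\le s$, then also
\begin{equation}\label{one2}
\E[h_s(\tau,\mu_\tau);\,\tau\ge t_0]\lesssim\frac{1+g(s)}{\rho_*}\exp\Big(-\frac1{2q}\int_{s-t_0}^s\ell\Big)P(s).
\end{equation}
\end{proposition}

\begin{proof}
A Gaussian integration gives
\[
\frac{\E f_s(t,\mu_t)}{F(s)}=\big(1-a(s-t)v(t)\big)^{-1/2}\exp\Big(-\frac12\int_{s-t}^sa+Q(\mu_0,\beta)\Big),
\]
where $Q$ is a quadratic form. By \eqref{pde}, the left side is at most $1$ for all $(\mu_0,\beta)$. Scaling this pair shows that $Q\le0$. Therefore
\begin{equation}\label{rho}
\varrho_s(t)\le e^{p\Gamma_s(t)}\min\Big\{1,\ \big(1-a(s-t)v(t)\big)^{-1/2}e^{-\frac12\int_{s-t}^sa}\Big\}.
\end{equation}
Note that $p\Gamma_s(t)-\frac12\int_{s-t}^sa=-\frac1{2q}\int_{s-t}^s\ell$ and that $\ell\ge0$. Thus \eqref{one2} follows from \eqref{ito}, \eqref{rho} and Lemma \ref{L:gap}.

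To prove \eqref{one1}, take $t_0=0$ in \eqref{ito} and put $r=T^*-s+t$. If $r\ge1$ or $q\rho^2\ge1$, the same reasoning gives $\varrho_s(t)\lesssim1$. Such times contribute $\lesssim g(s)$ to the integral.

At all other times we have $t\le r<1$ and $q\rho^2<1$. Lemma \ref{L:coef}(ii) and the inequality $(1-\rho^2)/\gamma\ge1-q\rho^2$ give
\[
2g(s-t)\ge\frac{1-\rho^2}\gamma\Big(\log\frac{T^*}r-1\Big)\ge(1-q\rho^2)\log\frac1r-1-\log q .
\]
The factor $|\rho|^{-q\rho^2}$, read as $1$ at $\rho=0$, is bounded. Hence Lemma \ref{L:gap} yields
\[
e^{-2g(s-t)}\lesssim r^{1-q\rho^2}\le|\rho|^{-q\rho^2}\max(r,|\rho|)\lesssim\big(1-a(s-t)v(t)\big)^{1/2}.
\]
Also $\frac12\int_{s-t}^sa\ge\Gamma_s(t)-1$, because $\Sigma\le2$ and $t<1$. By \eqref{rho},
\[
\varrho_s(t)\lesssim e^{p\Gamma_s(t)}\min\{1,e^{2g(s)-3\Gamma_s(t)}\}.
\]
These times therefore contribute $\lesssim\int_0^\infty e^{px}\min\{1,e^{2g(s)-3x}\}dx\lesssim e^{\frac23pg(s)}$.
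\end{proof}

\subsection{Many consumption dates}
We combine consumption dates by means of two lemmas. The first shows that, for a nondecreasing weight, the sum in \eqref{barV} loses only a constant on intervals that are not too close to $T^*$.

\begin{lemma}\label{L:part}
Let $w$ be nondecreasing, and let $I=[s_0,s_1]\subset[0,T]$ satisfy $0<s_1-s_0\le T^*-s_1$. Then $I$ has a finite partition into intervals $J$ such that $\sum_J\nu(J)^{1/q}F(s_J)\lesssim\|F\|_I$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(\cdot,\mu_0)$ and $\varphi=F'/F=\frac12(k\zeta^2+a)\ge0$. We first show that
\begin{equation}\label{reg}
\varphi(s)\lesssim\frac1L\int_{s-L}^s\varphi\qquad\text{if }0<L\le\min(s,T^*-s).
\end{equation}
After halving $L$, we may assume that $2L\le\min(s,T^*-s)$. By Lemma \ref{L:coef}(ii), we then have $A\le1/(2L)$ on $[0,s]$ and $0\le A(s)-A\le3/L$ on $[s-L,s]$.

Since $a''=2Aa'$, we have $a'(u+L)\le e\,a'(u)$ for $u\in[s-2L,s-L]$. Thus $a(s)\le(1+e)a(s-L)$. This proves \eqref{reg} for the increasing term $a$.

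Let $M^2$ be the average of $\zeta^2$ over $[s-L,s]$. Choose $u_1$ in the first third and $u_2$ in the last third of this interval with $\zeta(u_i)^2\le3M^2$. For $u<u'$ in the interval,
\[
\zeta(u')=\zeta(u)e^{\int_u^{u'}A}+\beta E(u,u'),\qquad E(u,u')=\int_u^{u'}e^{\int_x^{u'}A}dx\asymp\int_0^{u'-u}e^{A(s)x}dx .
\]
The pair $(u_1,u_2)$ gives $\beta E(u_1,u_2)\lesssim M$. As $s-u_2\le u_2-u_1$, we have $E(u_2,s)\lesssim E(u_1,u_2)$. The pair $(u_2,s)$ now gives $|\zeta(s)|\lesssim M$, and \eqref{reg} follows.

If $\int_I\varphi\le1$, the trivial partition works. Otherwise choose $L$ with $\int_{s_1-L}^{s_1}\varphi=1$ and cut $I$ at the points $s_1-nL$. Number the pieces $J_0,J_1,\dots$ from the right. Some $s\in[s_1-L,s_1]$ has $\varphi(s)\ge1/L$. For $n\ge2$, \eqref{reg} applies to $[s_1-nL,s]$ and shows that the integral of $\varphi$ over this interval is $\gtrsim n-1$. Hence $F(s_{J_n})\lesssim e^{-cn}F(s_1)$. Since $\nu(J_n)\le\nu(J_0)$, the sum is $\lesssim\nu(J_0)^{1/q}F(s_1)\le e\|F\|_{J_0}$.
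\end{proof}

The second lemma is needed when $|\rho|$ is near $1$. It rests on the power transformation of Zariphopoulou \cite{Za}.

\begin{lemma}\label{L:dist}
For finitely many $s_j<T^*$ and $\omega_j>0$, and every stopping time $\tau$,
\[
\E\Big(\sum_j\big(\omega_jf_{s_j}(\tau,\mu_\tau)\big)^\gamma\Big)^{1/\gamma}\le\Big(\sum_j\big(\omega_jF(s_j)\big)^\gamma\Big)^{1/\gamma}.
\]
\end{lemma}

\begin{proof}
A positive function $f$ solves the differential equation in \eqref{pde} if and only if $\Phi=f^\gamma$ solves
\[
(\partial_t+\mathcal L)\Phi+k\rho\eta\,\Phi_\eta+\tfrac12k\gamma\eta^2\Phi=0 .
\]
This equation is linear. Between consecutive dates $s_j$, the function $(\sum_j(\omega_jf_{s_j})^\gamma)^{1/\gamma}$ therefore solves the equation in \eqref{pde}, and so it is a nonnegative supermartingale along $\mu$. Just after each $s_j$ one term disappears, which only lowers it. Optional sampling on the successive intervals completes the proof.
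\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\tau\le T$ and abbreviate $h_s=h_s(\tau,\mu_\tau)$. The sets
\[
\mathcal S_n=\{s\in[0,T]:n\le g(s)<n+1\},\qquad n\ge0,
\]
are intervals, and we ignore those of length zero. We first assume that $w$ is nondecreasing and prove that
\begin{equation}\label{level}
\E\|h_\cdot\|_{\mathcal S_n}\lesssim\min\Big\{e^{\frac23pn},\frac{1+n}{\rho_*}\Big\}\|P\|_{\mathcal S_n},
\end{equation}
where $1/\rho_*=\infty$ if $\rho_*=0$.

\emph{(i) The partition.} Cut $\mathcal S_n$ at the points $T^*(1-2^{-j})$, $j\ge1$, into intervals $I_1,\dots,I_N$, numbered from the left. If $T^*=\infty$, take $N=1$. By Lemma \ref{L:coef}(ii),
\begin{equation}\label{block}
\int_{I_i}\gamma a\ge\log2-\frac12>\frac16,\qquad 1<i<N .
\end{equation}
Since $g$ increases by at most $1$ on $\mathcal S_n$, it follows that
\begin{equation}\label{N}
(1-\rho^2)(N-2)\le12q .
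\end{equation}
Lemma \ref{L:part} applies to each $I_i$, and $F\asymp e^{pn}P$ on the closure of $\mathcal S_n$. With $\omega_J=\nu(J)^{1/q}$, we obtain partitions such that
\begin{equation}\label{piece}
\sum_{J\subset I_i}\omega_JP(s_J)\lesssim\|P\|_{I_i}.
\end{equation}

\emph{(ii) The case $T^*=\infty$ or $|\rho|\le1/2$.} Here $N\lesssim1$. So \eqref{level} follows from \eqref{mono}, Proposition \ref{P:one} and \eqref{piece}.

\emph{(iii) The case $T^*<\infty$ and $|\rho|>1/2$.} Let $\underline s=\min\mathcal S_n$. Write $h_{s_J}=h'_J+h''_J$, where $h_J'$ is the part on $\{\tau\le s_J-\underline s\}$. On that event $g(s_J-\tau)\ge n$, so $h'_J\le e^{-pn}f_{s_J}(\tau,\mu_\tau)$. As $\gamma\le q$, Lemma \ref{L:dist}, \eqref{piece} and H\"older's inequality give
\[
\E\Big(\sum_J(\omega_Jh'_J)^q\Big)^{1/q}\lesssim\Big(\sum_i\|P\|_{I_i}^\gamma\Big)^{1/\gamma}\le N^{1/\gamma-1/q}\|P\|_{\mathcal S_n}\lesssim\|P\|_{\mathcal S_n}.
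\]
The last step uses $1/\gamma-1/q\le1-\rho^2$ and \eqref{N}.

For $J\subset I_i$, \eqref{block} and $\int_{\mathcal S_n}\Sigma\le2$ give $\int_{\underline s}^{s_J}\ell\ge(i-2)/6-2k$. We apply \eqref{one2} with $t_0=s_J-\underline s$ and then \eqref{piece} to get
\[
\sum_J\omega_J\,\E h''_J\lesssim(1+n)\sum_ie^{-i/(12q)}\|P\|_{I_i}\lesssim(1+n)\|P\|_{\mathcal S_n}.
\]
By \eqref{mono}, these two estimates prove \eqref{level}.

\emph{(iv) Summation.} For a general weight, let $H_1,H_2$ be the two factors in \eqref{H}. The weight $s\mapsto\max_{u\le s}w(u)$ is nondecreasing and lies between $w$ and $H_2^kw$. Hence \eqref{level} holds for $w$ with the extra factor $H_2^{k/q}=H_2^p$. By Proposition \ref{P:val}, $\|F\|\le\oG^{\,p}\|P\|$, and so
\[
\|P\|_{\mathcal S_n}\le\min\{1,(e^{-n}\oG)^p\}\,\|P\| .
\]
Since $y(\tau)\le H_1y(0)$, formula \eqref{hatV} now yields
\[
\wG^{\,p}\lesssim H^p\sum_{n\ge0}\min\Big\{e^{\frac23pn},\frac{1+n}{\rho_*}\Big\}\min\{1,(e^{-n}\oG)^p\}.
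\]
Split the sum at $n=\log\oG$. It is $\lesssim\oG^{\,2p/3}$ and also $\lesssim\rho_*^{-1}(1+\log\oG)^2$, which proves both claims.
\end{proof}

\section{Lower Bounds and the Critical Horizon}\label{sec5}

Throughout this section $\rho=0$. Put $\Lambda_t=\int_0^t\mu_u^2du$. By \eqref{pde}, the process $f_s(t,\mu_t)e^{k\Lambda_t/2}/F(s)$, $t\le s$, is the density of a probability measure $\Q^s$. Under this measure,
\begin{equation}\label{tilt}
d\mu_t=\big(A(s-t)\mu_t+\beta+b(s-t)\big)dt+dB^s_t
\end{equation}
for a Brownian motion $B^s$. For a stopping time $\tau\le s$ and $E\in\mathcal F_\tau$, we have
\begin{equation}\label{change}
\E[h_s(\tau,\mu_\tau);E]=P(s)\,\E^{\Q^s}\big[e^{p\Gamma_s(\tau)-k\Lambda_\tau/2};E\big].
\end{equation}
The two terms in the exponent are the information gained and the return missed.

\subsection{An explicit entry rule}
Let $\lambda<\sqrt k$, and let $d=\mu_0-\eta^*$ range over a bounded set. Constants may now depend on this set and on all fixed parameters. We use the rule
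\[
\tau_1=\inf\{t:\Lambda_t\ge1\}\wedge\frac{T^*}2 .
\]
It tells the investor to enter once the accumulated squared Sharpe ratio that she has missed reaches one. For $s<T^*$ write
\[
r=T^*-s,\qquad \Theta=\frac{|d|}r+\frac1{\sqrt r},\qquad t_s=\Theta^{-2/3},
\]
and note that $r\lesssim t_s\le r^{1/3}$.

\begin{lemma}\label{L:crit}
For $0<t\le s<T^*$,
\begin{gather}
F(s)\asymp r^{-1/2}e^{d^2/(2r)},\qquad e^{g(s)}\asymp r^{-1/2},\label{c1}\\
\varrho_s(t)\lesssim(1+t/r)^{p/2}\min\{1,(t_s/t)^{3/2}\},\qquad
\sup_\tau\E\,h_s(\tau,\mu_\tau)\lesssim(t_s/r)^{p/2}P(s).\label{c2}
\end{gather}
There are constants $0<c_1<c_2$ such that, for all small $r$, the event $E_s=\{c_1t_s\le\tau_1\le c_2t_s\}$ satisfies
\begin{equation}\label{c3}
\Q^s(E_s)\ge\tfrac12,\qquad \E[h_s(\tau_1,\mu_{\tau_1});E_s]\gtrsim(t_s/r)^{p/2}P(s).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{trig}, we have $D(s)\asymp r$, $a(s)=1/r+O(1)$ and $U(T^*)=1/(\sqrt k-\lambda)$. Thus $\eta^*=-\beta U(T^*)$, and $\zeta(s,\mu_0)=d/D(s)+O(r)$. Lemma \ref{L:coef}(i) gives
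\[
2\phi(s,\mu_0)=a(s)d^2+\log(1/r)+O(1),\qquad
\phi_\eta(s,\eta^*)=k\int_0^s\frac{\zeta(u,\eta^*)}{D(u)}du=O(1).
\]
Together with $2g'=a+\Sigma$, the first relation proves \eqref{c1}. By the second, the drift in \eqref{tilt} equals $A(s-t)(\mu_t-\eta^*)$ plus a bounded deterministic term. Hence
\[
\mu_t=\eta^*+D(s-t)\Big(\frac d{D(s)}+\int_0^t\frac{O(1)\,du+dB^s_u}{D(s-u)}\Big),\qquad D(s-t)\asymp r+t .
\]
The $du$ integral is $O(\log(1+T^*/r))=O(r^{-1/2})$. It follows that $\E^{\Q^s}\mu_t^2\lesssim1+(r+t)^2\Theta^2$, and so
\begin{equation}\label{early}
\E^{\Q^s}\Lambda_t\lesssim t/t_s\qquad\text{for }t\le t_s\wedge s .
\end{equation}

Next let $t\ge2r$. Under $\Q^s$, the variance of $\int_0^t\mu$ is $\gtrsim t^4\int_0^{t/2}(r+u)^{-2}du\gtrsim t^4/r$. The modulus of its mean is at least $c|d|t^2/r-O(t+t^2r^{-1/2})$. Thus the Gaussian variable $\xi=t^{-1/2}\int_0^t\mu$ satisfies $1+\E^{\Q^s}\xi^2\gtrsim\Theta^2t^3$. Every Gaussian variable satisfies $\E e^{-k\xi^2/2}\le(1+k\E\xi^2)^{-1/2}$, and $\Lambda_t\ge\xi^2$. Therefore
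\begin{equation}\label{late}
\E^{\Q^s}e^{-k\Lambda_t/2}\lesssim(t_s/t)^{3/2}.
\end{equation}
For $t<2r$ this bound is trivial, because $r\lesssim t_s$.

By \eqref{c1}, $e^{\Gamma_s(t)}\asymp(1+t/r)^{1/2}$. So \eqref{change} and \eqref{late} give the first bound in \eqref{c2}. The second follows from \eqref{ito} and $\Gamma_s'(t)\lesssim1/(r+t)$. For small $r$, Markov's inequality with \eqref{early} and \eqref{late} gives $\Q^s(\tau_1<c_1t_s)\lesssim c_1$ and $\Q^s(\tau_1>c_2t_s)\lesssim c_2^{-3/2}$. We choose $c_1$ small and $c_2$ large. Since $\Lambda_{\tau_1}\le1$, \eqref{c3} then follows from \eqref{change}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In both parts $y\asymp1$, uniformly in $\varepsilon$. We first find $L\le\varepsilon$ such that
\begin{equation}\label{conc}
\nu([T-L,T])\asymp L,\quad P(T-L)\asymp P(T),\quad \hV_0\asymp L^{1/q}P(T),\quad \oV_0\asymp L^{1/q}F(T).
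\end{equation}

In part (i), $\chi(s)=e^{(T-s)/\varepsilon}$, so $H=1$. Take $L=\varepsilon$ and cut $[0,T]$ at the points $T-nL$. The $n$th piece from the right has $\nu(J_n)^{1/q}\lesssim L^{1/q}e^{-pn}$, and $F,P$ are nondecreasing. Thus \eqref{conc} follows from Proposition \ref{P:val}, \eqref{mono} and \eqref{c1}.

In part (ii), $w\asymp1$. Take $L=\varepsilon^{2-2\theta}$ and cut $[0,T]$ at $T-nL$ for $1\le n\le\lceil\varepsilon/L\rceil$. All right endpoints have $r\in[\varepsilon,3\varepsilon]$. In this range
\[
\frac{d^2}{2\varepsilon}-\frac{d^2}{2r}\asymp\frac{r-\varepsilon}L .
\]
By \eqref{c1}, $F(T-L)\asymp F(T)$ and $F(T-nL)\lesssim e^{-cn}F(T)$, and the same holds for $P$. The long piece on the left is negligible, since $e^{-c\varepsilon/L}=o(L^{1/q})$. Hence $\sum_J\nu(J)^{1/q}F(s_J)\lesssim L^{1/q}F(T)$, likewise for $P$, and \eqref{conc} holds.

In both parts, \eqref{conc} gives $\oG\asymp e^{g(T)}\asymp\varepsilon^{-1/2}$. We apply \eqref{mono} and \eqref{c3} with $s=T-L$, for which $t_s\asymp t_T$, to get
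\[
\wV_0\gtrsim L^{1/q}\,\E\,h_{T-L}(\tau_1,\mu_{\tau_1})\gtrsim(t_T/\varepsilon)^{p/2}\,\hV_0 .
\]
In part (i), $t_T=\varepsilon^{1/3}$. Hence $\wG\gtrsim\varepsilon^{-1/3}$, and Theorem \ref{T1} gives the matching upper bound. In part (ii), $t_{s_J}\asymp\varepsilon^{2(1-\theta)/3}$ for every piece $J$. Hence $\wG\gtrsim\varepsilon^{-(1+2\theta)/6}$, and the matching upper bound follows from \eqref{mono} and \eqref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $d=0$, $t_s=r^{1/3}$, and $w,y\asymp1$. By \eqref{c1}, $P(s)^q\asymp r^{-1/2}$ is integrable, so $\hV_0<\infty$. For $t>0$ the integrand in \eqref{hatV} is bounded, so $\hV(t,\eta)<\infty$.

Let $r_j=2^{-j}T^*$ and $s_j=T^*-r_j$, and cut $[0,T^*)$ at these points. By \eqref{mono}, \eqref{c2} and \eqref{barV},
\begin{equation}\label{series}
\wV_0\lesssim\sum_{j\ge1}r_j^{1-p}\,r_j^{-p/3}P(s_j)\asymp\sum_{j\ge1}r_j^{(3-5p)/6},\qquad
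\oV_0\lesssim\sum_{j\ge1}r_j^{1-p}F(s_j)\asymp\sum_{j\ge1}r_j^{(1-2p)/2}.
\end{equation}

For the converse, restrict $j$ to an arithmetic progression of large integers along which the intervals $[c_1r_j^{1/3},c_2r_j^{1/3}]$ are disjoint. The events $E_{s_j}$ are then disjoint. By \eqref{mono} and \eqref{c3},
\[
\E\,\hV(\tau_1,\mu_{\tau_1})\gtrsim\sum_jr_j^{1-p}\,\E[h_{s_j}(\tau_1,\mu_{\tau_1});E_{s_j}]\gtrsim\sum_jr_j^{(3-5p)/6}.
\]
This is infinite for $p\ge3/5$.

Under full information, let the investor consume at the subsistence level and hold the fraction $q\mu_t$ of her surplus $Y=X-mZ$ in the stock, see \eqref{surplus}. On $E_{s_j}$ she sells at time $s_j$ and spends $Y_{s_j}$ evenly over $[s_j,T^*]$. Until then, $Y_t^p$ is $y(0)^pe^{k\Lambda_t/2}$ times the stochastic exponential of $k\int\mu\,dW$. Since $W$ is independent of $\mu$,
\[
\E[Y_{s_j}^p;E_{s_j}]=y(0)^pF(s_j)\,\Q^{s_j}(E_{s_j}).
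\]
Thus $\oV_0\gtrsim\sum_jr_j^{(1-2p)/2}$, which is infinite for $p\ge1/2$. With \eqref{series}, this proves both equivalences.

Finally let $p=3/5$. By \eqref{mono} and the first bound in \eqref{c2},
\[
\E\,\hV(t,\mu_t)\lesssim\sum_{j\ge1}\Big(r_j^{1/5}+\min\big\{(t^3/r_j)^{1/10},(r_j/t^3)^{2/5}\big\}\Big).
\]
The right side is bounded uniformly in $t\in(0,T]$.
\end{proof}

\subsection{Time-dependent habits}
The last example uses the habit to concentrate consumption near $n$ dates. A very short wait then tells the investor which date to choose.

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\epsilon\in(0,1)$. Choose $T>0$ so small that $e^{g(T)}\le1+\epsilon$ and $\kappa T\le\epsilon x_0$, and fix dates $0<s_1<\dots<s_n<T$. The functions $A$, $g$ and $\vartheta=1+kR/D$ do not depend on $\bar\mu$. By Lemma \ref{L:coef}(i), $\vartheta$ is strictly increasing and $\beta+b=\beta\vartheta$.

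Let $\beta=\lambda\bar\mu\to\infty$ and put $t=1/\beta$. By \eqref{tilt} and $\mu_0=0$, we have $\mu_t\to\vartheta(s_i)$ and $\Lambda_t\to0$ in $\Q^{s_i}$-probability. Take disjoint neighborhoods of the points $\vartheta(s_i)$, and let $E_i$ be the event that $\mu_t$ lies in the $i$th one. By \eqref{change}, we can fix $\bar\mu$ so large that $t<s_1$ and
\begin{equation}\label{select}
\E[h_{s_i}(t,\mu_t);E_i]\ge(1-\epsilon)^pP(s_i),\qquad i=1,\dots,n .
\end{equation}

Choose continuous functions $w_N:[0,T]\to(0,1]$, equal to $1$ near $T$, such that $Nw_N(s)ds$ converges weakly to the measure with mass $P(s_i)^{-q}$ at each $s_i$. For example, add to the constant $N^{-2}$ a bump of width $O(1/N)$ at each $s_i$ and a bump of width $N^{-2}$ at $T$. Put
\[
\alpha(s)=\delta(s)=\frac{w_N(s)^{-1/k}-1}{T-s}.
\]
These functions are continuous and nonnegative. They give $m(s)=T-s$, and hence $w=w_N$.

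Let $N\to\infty$, and write $C_N=pN^{1/q}x_0^{-p}$. By \eqref{hatV}, $C_N\hV_0\to n^{1/q}$. Entry at time $t$, Fatou's lemma and \eqref{select} give
\[
\liminf C_N\wV_0\ge(1-\epsilon)^p\,\E\max_i\frac{h_{s_i}(t,\mu_t)}{P(s_i)}\ge(1-\epsilon)^{2p}n .
\]
In \eqref{barV}, cut $[0,T]$ just to the right of each $s_i$. Letting first $N\to\infty$ and then the cuts tend to the $s_i$, we obtain
\[
\limsup C_N\oV_0\le\sum_i\frac{F(s_i)}{P(s_i)}\le(1+\epsilon)^pn .
\]
Since $1-1/q=p$, it follows that $\liminf\wG\ge(1-\epsilon)^2n$ and $\limsup\oG\le(1+\epsilon)n$. It remains to take $\epsilon$ small and $N$ large.
\end{proof}

\appendix

\section{Explicit form of the coefficients}\label{appA}

\begin{proof}[Proof of Lemma \ref{L:coef}]
(i) We have $\Delta=\lambda_1^2-k\gamma$ and $R'^2=2R+\Delta R^2$. Together with $R''=1+\Delta R$, these relations give
\[
R''D-R'D'=1,\qquad D'+k\gamma R'=\lambda_1D,\qquad R'D-RD'=U,\qquad 2RD+k\gamma R^2=U^2 .
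\]
As long as $D>0$, substitution shows that $a=kR'/D$ and $b=k\beta R/D$, as in \cite{KO}. The four identities then read
\[
a'=k/D^2,\qquad A=-D'/D,\qquad (R/D)'=U/D^2,\qquad 2\beta b+\gamma b^2=k\beta^2U^2/D^2 .
\]
Hence $2\phi_u=a'\eta^2+2b'\eta+2l'=k\zeta^2+a$. The equation for $\zeta$ follows from $U'=D$.

(ii) If $\Delta=\xi^2\ge0$, then $\lambda>0$ and $\lambda>2k\rho$. So $\lambda_1>0$, and therefore $\lambda_1>\xi\geq0$. In this case $D>0$ everywhere, and $A(u)=-\xi\coth(\xi(u+u_0))$ for some $u_0>0$, read as $-1/(u+u_0)$ if $\xi=0$. Thus $A<0$ and $0<A'\le u^{-2}$.

If $\Delta=-\omega^2<0$, then $0<\omega T^*<\pi$ and
\begin{equation}\label{trig}
D(u)=\frac{\sin\omega(T^*-u)}{\sin\omega T^*},\qquad A(u)=\omega\cot\omega(T^*-u),\qquad A'(u)=\frac{\omega^2}{\sin^2\omega(T^*-u)} .
\end{equation}
On $(0,\pi)$ we have $\cot x\le1/x$ and $\frac2\pi\min(x,\pi-x)\le\sin x\le x$. These give the bounds on $A$, on $A'$ and on $\gamma a=\int_0^uA'$. Since $a'\le q(1+a)^2$, the function $a$ cannot explode before time $1/q$.

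(iii) The bounds on $\Sigma$ follow by comparison. A direct calculation gives $\ell'=(2A-\ell)\ell+kq(\Sigma+\rho)^2$. Since $\ell(0)=0$, we conclude that $\ell\ge0$.
\end{proof}

\section{Verification of the value functions}\label{appB}

\begin{proof}[Proof of Proposition \ref{P:val}]
\emph{(i) Removing the habit.} As in \cite{SS}, put $Y=X-mZ$ and $C=\chi(c-Z)$. Since $m'=-1-(\delta-\alpha)m$,
\begin{equation}\label{surplus}
dY_s=\pi_s\,dS_s/S_s-C_s\,ds,\qquad Y_t=y(t),
\end{equation}
and the utility rate is $\chi^{-p}C^p/p$. In either filtration, admissibility is equivalent to $C\ge0$ and $Y\ge0$, with the stated integrability. Indeed, $Y\ge0$ implies $X\ge0$. Conversely, if $X\ge0$, then $X_s$ is at least the conditional expectation of $\int_s^Tc$ under a martingale measure, and $\int_s^Tc\ge m(s)Z_s$; compare \cite[Lemma B.1]{YY}.

\emph{(ii) Partial observations.} By a shift of time, it suffices to treat entry at $t=0$. The Kalman--Bucy filter satisfies
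\[
d\hat\mu_t=(\beta-\lambda\hat\mu_t)dt+(\Sigma(t)+\rho)d\hat W_t,
\]
and the innovation $\hat W$ generates the price filtration. Let $M$ be the stochastic exponential of $-\int\hat\mu\,d\hat W$. By martingale representation, $C$ can be financed exactly when $\E\int_0^TMC\le y(0)$, as in \cite{La}. H\"older's inequality gives the inequality $\le$ in
\begin{equation}\label{dual}
\hV_0=\frac{y(0)^p}p\Big(\int_0^T\E[M_s^{-k}]\,\nu(ds)\Big)^{1/q}.
\end{equation}
For the reverse inequality, take $C$ proportional to $w\min(M^{-q},n)$ and let $n\to\infty$.

We now show that $\E M_s^{-k}=P(s)^q$ for $s<T^*$. Write $f=f_s$ and $\mathsf a(t)=a(s-t)$. Let a hat on a function of $(t,\eta)$ denote convolution in $\eta$ with the centered normal law of variance $\Sigma(t)$. By Lemmas \ref{L:coef}(iii) and \ref{L:gap}, $\mathsf a\Sigma<1$. So $\hat f$ is the exponential of a quadratic polynomial in $\eta$, with $\hat f(0,\mu_0)=F(s)$ and $\hat f(s,\cdot)=1$. Gaussian integration by parts and the heat equation give $\widehat{\eta f}=\eta\hat f+\Sigma\hat f_\eta$ and $\partial_t\hat f=\widehat{\partial_tf}+\frac12\Sigma'\hat f_{\eta\eta}$.

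Under the law $N(\eta,\Sigma)$ weighted by $f$, the affine function $x\mapsto x+\rho\,\partial_x\log f(t,x)$ has mean and variance
\[
\eta+(\Sigma+\rho)\frac{\hat f_\eta}{\hat f}\qquad\text{and}\qquad\varkappa=\frac{(1+\rho\mathsf a)^2\Sigma}{1-\mathsf a\Sigma}.
\]
Convolving \eqref{pde} therefore yields
\[
\partial_t\hat f+(\beta-\lambda\eta)\hat f_\eta+\frac12(\Sigma+\rho)^2\hat f_{\eta\eta}
=-\frac k2\Big[\Big(\eta+(\Sigma+\rho)\frac{\hat f_\eta}{\hat f}\Big)^2+\varkappa\Big]\hat f .
\]
By It\^o's formula, $M_t^{-k}\hat f(t,\hat\mu_t)^q\exp(\frac{qk}2\int_0^t\varkappa)$ is a multiple of a stochastic exponential whose integrand is affine in $\hat\mu$. It is thus a martingale. The equations for $a$ and $\Sigma$ give
\[
q\varkappa=(1-\rho^2)\mathsf a+\Sigma+\big(\log(1-\mathsf a\Sigma)\big)' .
\]
As $\Sigma(0)=\mathsf a(s)=0$, we get $q\int_0^s\varkappa=2g(s)$. Hence $\E M_s^{-k}=F(s)^qe^{-kg(s)}=P(s)^q$, which proves \eqref{hatV}.

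By Jensen's inequality, $\E M_s^{-k}$ is nondecreasing in $s$. If $T^*<\infty$, then $P(s)^q\ge\exp(\frac12\int_0^s\ell)\to\infty$ as $s\uparrow T^*$. So \eqref{dual} is infinite for $T>T^*$.

\emph{(iii) Full information.} Let $X'>0$ be a self-financing wealth process with the fraction $\vartheta_t$ in the stock. By \eqref{pde}, the drift of $(X'_t)^pf_s(t,\mu_t)$ is this process multiplied by
\[
-\frac{p(1-p)}2\Big(\vartheta_t-q\big(\mu_t+\rho\phi_\eta(s-t,\mu_t)\big)\Big)^2 .
\]
Thus $\E(X_s')^p\le(X_0')^pF(s)$, with equality when the square vanishes. The inequality extends to $X'\ge0$ by adding a small constant. For an admissible strategy, $X'=Y+\int_0^\cdot C$ is self-financing and $X'_{s_J}\ge\int_JC$. By H\"older's inequality,
\[
\E\int_J\chi^{-p}C^p\le\nu(J)^{1/q}\,\E\Big(\int_JC\Big)^p\le\nu(J)^{1/q}y(0)^pF(s_J).
\]
Summing over $J$ gives the upper bound in \eqref{barV}.

For the lower bound, take a finite partition with left endpoints $u_J$. Divide $y(0)$ into amounts proportional to $\nu(J)F(u_J)^q$. Invest the amount for $J$ optimally until $u_J$, and spend the proceeds over $J$ at a rate proportional to $w$. The expected utility is $\frac1py(0)^p(\sum_J\nu(J)F(u_J)^q)^{1/q}$. Refining the partition completes the proof.
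\end{proof}

\begin{thebibliography}{99}
\bibitem{Br} S. Brendle, Portfolio selection under incomplete information, \emph{Stochastic Process. Appl.} 116 (2006), 701--723.
\bibitem{CHN} K. Colaneri, S. Herzel and M. Nicolosi, The value of knowing the market price of risk, arXiv:1909.07837.
\bibitem{GKW} A. Gabih, H. Kondakji and R. Wunderlich, Well posedness of utility maximization problems under partial information in a market with Gaussian drift, arXiv:2205.08614.
\bibitem{JS} S. Jaimungal and X. Shi, The price of information, arXiv:2402.11864.
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{KO} T. S. Kim and E. Omberg, Dynamic nonmyopic portfolio behavior, \emph{Rev. Financ. Stud.} 9 (1996), 141--161.
\bibitem{KMZ} C. Knochenhauer, A. Merkel and Y. Zhang, Optimal investment with costly expert opinions, arXiv:2409.11569.
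\bibitem{La} P. Lakner, Optimal trading strategy for an investor: the case of partial information, \emph{Stochastic Process. Appl.} 76 (1998), 77--97.
\bibitem{LY} K. Larsen and H. Yu, Horizon dependence of utility optimizers in incomplete models, arXiv:1006.5057.
\bibitem{LWX} Z. Liang, S. Wang and J. Xia, Portfolio selection with costly information acquisition, arXiv:2508.12373.
\bibitem{SS} M. Schroder and C. Skiadas, An isomorphism between asset pricing models with and without linear habit formation, \emph{Rev. Financ. Stud.} 15 (2002), 1189--1221.
\bibitem{So} S. Sonntag, The price of being right: a quantitative theory of the limits of market efficiency, arXiv:2612.40434.
\bibitem{YY} Y. Yang and X. Yu, Optimal entry and consumption under habit formation, arXiv:1903.04257.
\bibitem{Yu} X. Yu, An explicit example of optimal portfolio-consumption choices with habit formation and partial observations, arXiv:1112.2939.
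\bibitem{Za} T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, \emph{Finance Stoch.} 5 (2001), 61--82.
\end{thebibliography}

\end{document}
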